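# Perfectly Private Coded Computations with Sparse Matrices for D2D-Enabled Federated Learning under an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded matrix computations let federated learning tolerate stragglers, but existing coded schemes for sparse data either leak the data or cover it with dense noise. We determine when this conflict is unavoidable. Consider $n$ honest-but-curious clients, $s\ge1$ stragglers, coalitions of size $z$, and data blocks over a finite field with at most $N$ nonzero entries and density $p$. After a one-time setup over private device-to-device (D2D) links, each client answers a query with one message, and the server decodes linearly.

If $n-s>2z$ and the field has more than $n$ elements, we hide the values and positions of the nonzeros perfectly. Each client uses $O(Np^{-1/D})$ storage, work per query and setup traffic, where $D=\lfloor (n-s-1)/z\rfloor$, while dense masking costs order $N/p$. This bound holds for fixed $n$ and a fixed probability of setup failure, up to an additive term nearly linear in the block dimensions. Over prime fields, the exponent $1/D$ is optimal among schemes that linearly share an arbitrary description of the data and whose output never depends on the masks. If $n-s\le 2z$, even nonlinear encodings with small error must leak or store order $N/p$ bits.

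## 1. Introduction

Many datasets collected at the network edge are both sensitive and very sparse. In linearized federated learning (FL), training repeatedly multiplies such a data matrix $\mathbf A$ by a model vector $\mathbf x$. Coding removes the need to wait for slow or failed clients, called stragglers [1, 2]. However, it requires each client's data to influence what other clients store.

Das, Ramamoorthy, Love and Brinton [3] proposed a scheme based on device-to-device (D2D) exchanges with three goals: little communication, little leakage, and fast computation on sparse data. It tolerates $s$ stragglers by combining $s+1$ blocks at each client, and the minimum such weight was later determined in [4]. Every active client in [3] nevertheless sees $s$ blocks of other clients in the clear.

Subsequent work treats sparsity and privacy as competing goals. Sparse masks reduce the leakage [5, 6], but in [5] it vanishes only for a fully dense mask. Bitar et al. [7] prove such a trade-off for additive padding, and optimize it when any two shares must reconstruct the matrix. Lagrange coding [8], applied to the entries of $\mathbf A$, is perfectly private but has dense cost.

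A toy example, based on the tensor-product idea of private information retrieval [9], suggests another route. An $m\times m$ tile with one nonzero entry equals $\mathbf u\mathbf v^T$. Give each of four clients the vectors $\mathbf u+\gamma_i\mathbf r$ and $\mathbf v+\gamma_i\mathbf r'$, where $\mathbf r,\mathbf r'$ are uniform and the $\gamma_i$ are distinct and nonzero. No single client learns anything. Client $i$ computes
$$(\mathbf v+\gamma_i\mathbf r')\,(\mathbf u+\gamma_i\mathbf r)^T\mathbf x$$
with $2m$ multiplications instead of $m^2$. This is quadratic in $\gamma_i$, so any three answers give the product. The masked matrix is dense, but it still has a fast multiplication algorithm.

In this work, we extend this idea to all sparsity patterns and find its limit. Let each $t\times w$ block have at most $N=ptw$ nonzeros. We consider one response per iteration, linear decoding, and coalitions of $z$ honest-but-curious clients. Put $D^*=\lfloor (n-s-1)/z\rfloor$.

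- **Honest majority of responders ($n-s>2z$).** For fixed $n$ and a fixed setup failure probability, perfect privacy costs $O(Np^{-1/D^*})$ per client, plus a term nearly linear in $t+w$. The field needs more than $n$ elements (Theorem 2 and Corollary 1).
- **Optimality.** Over prime fields, the linear schemes defined in Sec. 2 need $\Omega(Np^{-1/D^*})$ storage for small $p$, whatever local computation they use (Theorem 3).
- **No honest majority ($n-s\le2z$).** A trade-off between storage and leakage holds for all encodings with small error, including nonlinear ones (Theorem 4).

The main new tool is a degree-$D$ parametrization of sparse matrices. For fixed $D$, its size and its multiplication cost are both $O(Np^{-1/D})$, with the same additive term and failure probability as above (Theorem 1). It is built from butterfly matrices. Products of logarithmically many butterfly factors were known to represent sparse matrices [10]. Pippenger and Yao [11] route permutations of $N$ items in depth $D$ with $N^{1+1/D}$ switches, up to a logarithmic factor. Here the degree must be exactly $D$, the pattern may contain heavy rows and columns, and the overhead must be governed by $p$. The sharing layer uses standard tools [8, 12, 13].

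Among cryptographic approaches, the sparse multiplication protocols of [14] use interaction and about $N\log N$ communication for every product. The shuffle of [15] shares the factors of a Beneš network and is also interactive. Information-theoretic distributed point functions [16] give short shares of a single nonzero, and are known to require an honest majority. We compare with them in Remark 2.

## 2. Network and Privacy Architecture

There are $n$ clients $W_0,\dots,W_{n-1}$ and a server. As in [3], the first $k_A$ clients are active and own the blocks of
$$\mathbf A=[\mathbf A_0\ \ \mathbf A_1\ \cdots\ \mathbf A_{k_A-1}],$$
while any remaining clients only compute. Each $\mathbf A_j\in\mathbb F_q^{t\times w}$ has at most $N$ nonzero entries, in arbitrary positions. The bound $N$ is public, $1\le N\le tw$, and $p=N/(tw)$. We allow $s\ge1$ stragglers and coalitions of $z\ge1$ clients, and write
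$$K=n-s,\qquad D^*=\lfloor (K-1)/z\rfloor .$$
Logarithms are in base two.

**Setup.** A public random seed is drawn independently of the data. All clients then exchange messages over private pairwise links. Client $W_i$ retains a state $Y_i$ of predetermined length, which is its storage. The server receives nothing.

**Iterations.** The server broadcasts $\mathbf x\in\mathbb F_q^t$. Each client sends one response, which is an arbitrary function of its state, the seed and $\mathbf x$. The server applies a linear map to the first $K$ responses. This map may depend on the seed, on $\mathbf x$ and on the set of responders.

A scheme has *error at most $\delta$* if the following holds for every $\mathbf A$. With probability at least $1-\delta$ over the setup, the server obtains $\mathbf A^T\mathbf x$ for all $\mathbf x$ and all sets of $K$ responders.

A scheme is *$z$-private* if, for every seed, the distribution of the setup view of any set of at most $z$ clients depends only on that set's own blocks. In particular, the supports of the other blocks are hidden. The vectors $\mathbf x$ are public. Privacy against the server is treated in Proposition 1.

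We call a scheme *linear* if the following hold for every seed.

1. Each active client maps its block, by an arbitrary function, to a vector $\theta_j$ over $\mathbb F_q$ called its description.
2. The states are linear functions of the descriptions and a uniform mask vector $\rho$.
3. For all values of the descriptions, including those that arise from no data, the decoded vector does not depend on $\rho$. Moreover, the joint distribution of at most $z$ states does not depend on the other clients' descriptions.

This class contains Lagrange coded computing [8] applied to any preprocessing of the data. Linearity is assumed only in Theorem 3.

Both lower bounds start from one observation. Fix the seed and a set $R$ of $K$ responders, and run the decoder on every unit vector $\mathbf x$. Since decoding is linear, this produces a matrix
$$\widehat{\mathbf A}=\sum_{i\in R}F_i(Y_i)\tag{1}$$
for some functions $F_i$. It equals $\mathbf A$ whenever the setup succeeds.

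## 3. Edge Computing with an Honest Majority

The main idea is to write $\mathbf A_j=\Phi(\theta_j)$ for a public polynomial map $\Phi$, and to encode $\theta_j$ in place of $\mathbf A_j$. The degree of $\Phi$ determines how many responses are needed. Multiplication by $\Phi(\theta)$ must be fast for every $\theta$, because the shares are uniformly random.

### 3.1. Low-degree descriptions of sparse matrices

**Theorem 1.** Let $D\ge2$ and $\lambda\ge1$ be integers. Over any field $\mathbb F$, there is a random map $\Phi:\mathbb F^S\to\mathbb F^{t\times w}$, drawn independently of the data, with
$$S=O\Big(D^2\big[N(\lambda/p)^{1/D}+(t+w)(\lambda+\log N)^2\big]\Big)\tag{2}$$
and the following properties. The implied constants are absolute.

(a) Every entry of $\Phi(\theta)$ is a polynomial of degree $D$ in $\theta$.

(b) For every $\theta$, multiplying a vector by $\Phi(\theta)$ or its transpose takes $O(S)$ operations.

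(c) For any fixed matrix with at most $N$ nonzeros, a polynomial-time procedure finds a preimage under $\Phi$ with probability at least $1-2^{1-\lambda}$.

We need two lemmas. Take integers $T=a_0,a_1,\dots,a_D=1$ and $1=b_0,b_1,\dots,b_D=B$ such that $a_d$ divides $a_{d-1}$ and $b_{d-1}$ divides $b_d$. A *butterfly* is a $T\times B$ matrix of the form
$$\mathbf M[u,v]=\prod_{d=1}^{D}\Theta_d[\,u\bmod a_{d-1},\ v\bmod b_d\,],\qquad \Theta_d\in\mathbb F^{a_{d-1}\times b_d}.\tag{3}$$
Indices start at zero. The *size* of the butterfly is its number of parameters, $\sum_d a_{d-1}b_d$. The *level-$d$ cell* $(\mu,\nu)$ of a $T\times B$ matrix is its submatrix on rows $u\equiv\mu \pmod{a_d}$ and columns $v\equiv\nu\pmod{b_d}$.

The first lemma is known. Its second part is the rank-one case of the complementary low-rank characterization of butterflies [17]. We include a proof that works over any field.

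**Lemma 1.** Multiplication by a butterfly or its transpose takes a number of operations linear in its size. Moreover, a matrix whose cells at levels $1,\dots,D-1$ all have rank at most one is a butterfly.

*Proof.* Set $y_0[u,0]=x_u$. For $\mu<a_d$ and $\nu<b_d$, compute
$$y_d[\mu,\nu]=\sum_{\substack{\mu'<a_{d-1}\\ \mu'\equiv\mu\ (\mathrm{mod}\ a_d)}}\Theta_d[\mu',\nu]\;y_{d-1}[\mu',\nu\bmod b_{d-1}].$$
Each parameter is used once, and unrolling the recursion gives $y_D[0,v]=(\mathbf M^T\mathbf x)_v$. The transpose of (3) is a butterfly of the same size with the levels reversed. This proves the first part.

For the second part, attach a vector $\mathbf c_{d,\mu,\nu}$ to each cell, indexed by the rows of that cell. A level-0 cell is a single row, and we take the scalar $1$. A level-$D$ cell is a single column, and we take that column. At the other levels we take a vector spanning the column space of the cell, which is zero for a zero cell.

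Let $d\ge1$ and $\mu'<a_{d-1}$. Restrict $\mathbf c_{d,\,\mu'\bmod a_d,\,\nu}$ to the rows congruent to $\mu'$ modulo $a_{d-1}$. The result lies in the column space of the level-$(d-1)$ cell $(\mu',\nu\bmod b_{d-1})$. Hence it is a scalar multiple of the vector attached to that cell. Let $\Theta_d[\mu',\nu]$ be such a scalar. Applying these identities at row $u$, from level $D$ down to level $0$, gives (3). ∎

Now let $T$ and $B$ be $t$ and $w$ rounded up to powers of two. A *module* is the $t\times w$ matrix with entries $\mathbf M[\pi(u),\tau(v)]$. Here $\mathbf M$ is a butterfly with free parameters, and $\pi,\tau$ are independent uniform permutations of its rows and columns. A module *absorbs* a set of positions if every matrix supported on that set is obtained from some choice of the parameters.

**Lemma 2.** For $1\le m\le TB$, there is a module of size at most
$$16D^2m^{1-1/D}(TB)^{1/D}+D(T+B)$$
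that absorbs at least half of any fixed set of at most $m$ positions with probability at least $1/2$.

*Proof.* Let $V$ and $\beta$ be the least powers of two with $V\ge4Dm$ and $\beta^D\ge TB/m$. Then $V<8Dm$ and $\beta\le2(TB/m)^{1/D}$. For $1\le d<D$, set
$$a_d=\max(T/\beta^d,\,1),\qquad b_d=\min\big(B,\ \max(V/a_d,\,1)\big).$$
These are monotone sequences of powers of two, so the divisibility conditions hold. Since $a_{d-1}\le\beta a_d$, we have $a_{d-1}b_d\le\beta V+T$ for $d<D$. Also,
$$a_{D-1}b_D\le TB/\beta^{D-1}+B\le\beta m+B.$$
The size is therefore at most $D(\beta V+T+B)$, which gives the stated bound.

Let $E$ be the given set. Say that two positions of $E$ *collide* if they differ in both row and column and, after permutation, lie in a common cell at some level $1\le d<D$.

Consider two positions that differ in both coordinates. They cannot share a level-$d$ cell if $b_d=B$. Otherwise, they share one with probability at most $1/(a_db_d)\le1/V$. Thus a given position takes part in a collision with probability at most $Dm/V\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of $E$ is free of collisions.

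Keep only the collision-free positions. Within a cell at any of the levels $1,\dots,D-1$, every two of them share a row or a column. This forces all of them into one row or into one column. Any matrix supported on the kept positions therefore has rank at most one in each such cell, and Lemma 1 applies. ∎

Positions in a common row or column never collide. This is why no regularity assumption on the pattern is needed.

*Proof of Theorem 1.* For $i=0,\dots,\lfloor\log N\rfloor$, put
$$\lambda_i=\lambda+i,\qquad m_i=\lceil N/(2^i\lambda_i)\rceil.$$
Stage $i$ consists of $6\lambda_i$ independent modules from Lemma 2 with $m=m_i$. Let $\Phi$ be the sum of all modules, each with its own parameters. Properties (a) and (b) follow from (3) and Lemma 1.

To prove (c), process the modules in order. Offer a stage-$i$ module the first $m_i$ nonzero positions that are still unassigned, or all of them if fewer remain. Assign the collision-free positions to it, and set its parameters to reproduce exactly those entries. Call the module *successful* if it takes at least half of its offer.

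The offer depends only on earlier modules. Hence each module succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, stage $i$ has fewer than $\lambda_i$ successes with probability at most $e^{-4\lambda_i/3}\le2^{-\lambda_i}$.

Suppose that at most $N/2^i$ positions remain before stage $i$, and that this stage has at least $\lambda_i$ successes.

*Case 1:* Some successful module was offered all remaining positions. Then at most $N/2^{i+1}$ remain after it.

*Case 2:* Every successful module was offered $m_i$ positions. Together they remove at least $\lambda_im_i/2\ge N/2^{i+1}$ positions, so again at most $N/2^{i+1}$ remain.

Thus, except with probability $\sum_i2^{-\lambda_i}\le2^{1-\lambda}$, no position remains after the last stage.

It remains to bound the size. We use
$$m_i^{1-1/D}\le\big(N/(2^i\lambda_i)\big)^{1-1/D}+1,\qquad TB\le 4N/p,\qquad (TB)^{1/D}\le T+B.$$
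Since $D\ge2$, stage $i$ has size
$$O\Big(D^2\big[2^{-i/2}N(\lambda_i/p)^{1/D}+\lambda_i(t+w)\big]\Big).$$
Finally, $\lambda_i^{1/D}\le\lambda^{1/D}\sqrt{1+i}$ and $\sum_i\lambda_i\le(\lambda+\log N)^2$. Summing over $i$ gives (2). ∎

### 3.2. Proposed scheme

Alg. 1 applies Lagrange coding to groups of $k$ descriptions. No client may see another client's description, so the encoding itself is carried out on shares. The permutations that define $\Phi$ form the public seed.

---

**Algorithm 1: Private sparse matrix-vector multiplication**

**Input:** Blocks $\mathbf A_j$, the map $\Phi$, and distinct field elements $\gamma_0,\dots,\gamma_{n-1},\eta_1,\dots,\eta_k$. Let $\mathbf H$ be the $(n-z)\times n$ Vandermonde matrix on the $\gamma_i$. Divide the active clients into $g=\lceil k_A/k\rceil$ groups of $k$. Unused places in the last group have $\mathbf U_j=0$ below.

*Setup*

1. Each active $W_j$ finds $\theta_j$ with $\Phi(\theta_j)=\mathbf A_j$, and uses $\theta_j=0$ if this fails. It pads $\theta_j$ with zeros to form a matrix with $n-z$ rows and $\lceil S/(n-z)\rceil$ columns.
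2. $W_j$ draws a uniform solution $\mathbf U_j$ of $\mathbf H\mathbf U_j=\theta_j$, and sends row $l$ of it to $W_l$.
3. For each group $(j_1,\dots,j_k)$, each $W_l$ draws a uniform row-vector polynomial $f_l$ of degree less than $k+z$, subject to $f_l(\eta_h)$ being row $l$ of $\mathbf U_{j_h}$ for all $h$. It sends $f_l(\gamma_i)$ to each $W_i$.
4. Let $f$ be $\mathbf H$ times the matrix with rows $f_0,\dots,f_{n-1}$. For each group, $W_i$ computes $f(\gamma_i)$ and stores it without the padding positions.

*Each iteration*

5. For each group, $W_i$ returns $\Phi(f(\gamma_i))^T\mathbf x$.

**Output:** For each group, the server interpolates $P(\gamma)=\Phi(f(\gamma))^T\mathbf x$ from $K$ responses and outputs $P(\eta_1),\dots,P(\eta_k)$.

---

**Theorem 2.** Let $D\ge2$, $k\ge1$, $q\ge n+k$ and $0<\delta<1$, and suppose that
$$K\ge D(k+z-1)+1 .$$
Let $S$ be given by (2) with $\lambda=\lceil\log(2k_A/\delta)\rceil$. Then Alg. 1 is a $z$-private linear scheme with error at most $\delta$. Each client sends at most $(g+1)(2S+n)$ symbols in the setup and stores $gS$ symbols. In each iteration it performs $O(gS)$ operations and uploads $gw$ symbols.

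*Proof.* By Theorem 1(c), step 1 succeeds for all blocks except with probability $k_A2^{1-\lambda}\le\delta$. The polynomial $f$ has degree at most $k+z-1$ and satisfies $f(\eta_h)=\mathbf H\mathbf U_{j_h}=\theta_{j_h}$. Hence $P$ has degree at most $D(k+z-1)<K$, and any $K$ responses determine it. The server obtains $P(\eta_h)=\Phi(\theta_{j_h})^T\mathbf x$, which is $\mathbf A_{j_h}^T\mathbf x$ when step 1 succeeds.

For privacy, fix a set $Z$ of $z$ clients. The columns of $\mathbf H$ outside $Z$ form an invertible matrix. Each choice of the rows of $\mathbf U_j$ indexed by $Z$ therefore extends to exactly one solution in step 2. So these rows are uniform, whatever $\theta_j$ is.

Next, condition on all the $\mathbf U_j$. A polynomial of degree less than $k+z$ is freely determined by its values at $k+z$ points. Thus, for $l\notin Z$, the values $(f_l(\gamma_i))_{i\in Z}$ are uniform, independently over $l$ and over the groups.

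Consequently, all messages entering $Z$ are jointly uniform and independent of the descriptions and of the coalition's own randomness. The same holds for smaller coalitions, and it holds even when step 1 fails. These arguments apply to arbitrary descriptions, and steps 2–4 are linear in the descriptions and the masks. So the scheme is linear.

Each client sends at most $(g+1)n\lceil S/(n-z)\rceil$ symbols, and $n>2z$ gives the stated bound. The other costs follow from steps 4 and 5 and Theorem 1(b). ∎

**Corollary 1.** Let $\lambda$ be as in Theorem 2, and put $\Gamma=(t+w)(\lambda+\log N)^2$. The following per-client costs, for both storage and work per iteration, are achievable with $z$-privacy and error at most $\delta$.

(a) If $n$ and $\delta$ are fixed, $K>2z$ and $q>n$, the cost is $O(Np^{-1/D^*}+\Gamma)$. The setup traffic has the same order.

(b) Let $\ell=\lceil\log(2\lambda/p)\rceil$. If $s\le n/2$, $z\le n/(4\ell)$ and $q\ge2n$, the cost is $O(\ell^3(N+\Gamma))$, with an absolute constant.

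*Proof.* For (a), take $k=1$ and $D=D^*$. For (b), take $D=\ell$ and $k=\lceil n/(4\ell)\rceil$. Then $D(k+z-1)<n/2\le K$, $g\le4\ell$ and $(\lambda/p)^{1/D}\le2$. ∎

Thus, in a large network with $N\ge\Gamma$, perfect privacy and resilience to $n/2$ stragglers together cost only a polylogarithmic factor over uncoded sparse multiplication.

The architecture of [3] also keeps local data away from the server. The polynomial $P$ can reveal more than the required products, but one-time pads in the style of [13] prevent this.

**Proposition 1.** In the setting of Theorem 2, let the clients exchange fresh data-independent pads before each iteration, with each client sending at most $g(2w+n)$ symbols. Then the joint view of the server and any $z$ clients can be simulated exactly from the seed, the queries, the decoded vectors and those clients' blocks.

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $D(k+z-1)$ that vanish at $\eta_1,\dots,\eta_k$. For each group, $W_l$ draws a row $\zeta_l$ of $\lceil w/(n-z)\rceil$ uniform elements of $\mathcal P$ and sends $\zeta_l(\gamma_i)$ to each $W_i$. Multiply the matrix with rows $\zeta_l$ by $\mathbf H$, and let $\zeta$ consist of $w$ entries of the result. Client $W_i$ adds $\zeta(\gamma_i)$ to its response. The decoded vectors are unchanged.

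Let $\mathcal P_Z\subseteq\mathcal P$ consist of the polynomials that also vanish at $\gamma_i$ for all $i$ in the coalition $Z$. Condition on the setup, the earlier iterations and the coalition's view of the pads. For $l\notin Z$, the entries of $\zeta_l$ are independent and uniform on cosets of $\mathcal P_Z$. The columns of $\mathbf H$ outside $Z$ form an invertible matrix, so the same is true of the entries of $P+\zeta$. Their cosets are determined by the decoded vectors and the coalition's own responses. Hence $P+\zeta$ can be sampled from this information. The setup view is simulated as in Theorem 2, and the pad messages are independent of the data. ∎

**Remark 1.** Many products $\mathbf A^T\mathbf x$ together determine $\mathbf A$, so one may prefer to release only the regression gradient $\sum_j\mathbf A_j(\mathbf A_j^T\mathbf x-\mathbf y_j)$. Append the labels $\mathbf y_j$ to $\theta_j$. Each client evaluates $\Phi(\theta)(\Phi(\theta)^T\mathbf x-\mathbf y)$ on its shares and sums over the groups. This has degree $2D$, so $K\ge2D(k+z-1)+1$ suffices, with the same order of work. The proof of Proposition 1 applies with pads of length $t$ and the doubled degree, constrained only by $\sum_h\zeta(\eta_h)=0$.

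### 3.3. Optimality among linear schemes

We now show that privacy forces every linear scheme to contain a degree-$D^*$ parametrization of sparse matrices, and that such a parametrization cannot be short. The partition of the responders is analogous to the one used for multiplicative secret sharing [18]. The final dimension count is in the spirit of [19].

**Theorem 3.** Let $q$ be prime, $D=D^*\ge1$ and $\kappa=\min(s,k_A)$. In every $z$-private linear scheme with error at most $1/2$, some $K$ clients together store at least
$$D\kappa N\left(\frac{p^{-1/D}}{2e}-1\right)$$
symbols.

*Proof.* Choose a set $R$ of $K$ responders that excludes $W_0,\dots,W_{\kappa-1}$. Consider the inputs in which each of the first $\kappa$ blocks is a zero-one matrix with exactly $N$ ones, and all other blocks are zero. There are $\binom{tw}{N}^{\kappa}\ge p^{-\kappa N}$ such inputs. Correctness does not depend on the masks, so some seed is correct for at least half of them. Fix this seed, and let $\mathcal E$ be the family of supports of the correctly decoded inputs.

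Let $\theta$ collect the first $\kappa$ descriptions. Fix the other descriptions to those of zero blocks. The states of $R$ are then an affine function $L(\theta,\rho)$. Its image $\Omega$ is an affine space, whose dimension $S_R$ is at most the total storage of $R$. Equation (1) defines a matrix-valued function $\Psi$ on $\Omega$, and $\Psi\circ L$ depends only on $\theta$.

*Step 1: $\Psi$ has degree at most $D$.* Since $K\le(D+1)z$, we can partition $R$ into sets $Z_0,\dots,Z_D$ of size at most $z$. For fixed $\theta$, the states of $Z_d$ are uniform on a coset of a fixed subspace. By privacy, this coset is the same for all $\theta$. Hence any shift of $\theta$ can be accompanied by a shift of $\rho$ so that the states of $Z_d$ do not change.

Write $\Delta_\xi G(y)=G(y+\xi)-G(y)$, and take any directions $\xi_0,\dots,\xi_D$ in the $(\theta,\rho)$ space. Altering their $\rho$ components does not affect $\Delta_{\xi_0}\cdots\Delta_{\xi_D}(\Psi\circ L)$. We may therefore assume that $\xi_d$ leaves the states of $Z_d$ unchanged. Then $\Delta_{\xi_d}$ annihilates the terms of (1) with $i\in Z_d$. The difference operators commute, so their product annihilates the whole sum.

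Since $L$ maps onto $\Omega$, all $(D+1)$-fold differences of $\Psi$ vanish. Identify $\Omega$ with $\mathbb F_q^{S_R}$. As $q$ is prime, Newton's formula gives
$$\Psi(y)=\sum_{\mathbf m\in\{0,\dots,q-1\}^{S_R}}(\Delta^{\mathbf m}\Psi)(0)\prod_i\binom{y_i}{m_i},$$
where $\Delta^{\mathbf m}$ takes $m_i$ unit differences in coordinate $i$. Only terms with $\sum_im_i\le D$ survive. Thus every entry of $\Psi$ is a polynomial of degree at most $D$.

*Step 2: counting dimensions.* For $E\in\mathcal E$, let $Q_E$ be the product of the entries of $\Psi$ at the positions in $E$. It has degree at most $D\kappa N$. Evaluate it at a point of $\Omega$ that encodes the input with support $E'\in\mathcal E$. Since $|E|=|E'|$, the value is $1$ if $E=E'$ and $0$ otherwise. The polynomials $Q_E$ are therefore linearly independent, and
$$\tfrac12\,p^{-\kappa N}\le|\mathcal E|\le\binom{S_R+D\kappa N}{D\kappa N}\le\left(e\Big(1+\frac{S_R}{D\kappa N}\Big)\right)^{D\kappa N}.$$
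Taking roots gives the claim. ∎

Fix $n$ and $\delta\le1/2$, and let $q>n$ be prime. Suppose that $K>2z$, $N\ge\Gamma$ and $p\le(4e)^{-D^*}$. Corollary 1 and Theorem 3 show that the optimal per-client storage of linear schemes is
$$\Theta\big(N\,p^{-1/\lfloor (n-s-1)/z\rfloor}\big).$$
Symbols that are never read can be deleted from a state. So when clients run fixed arithmetic circuits, the lower bound also counts the symbols read in each iteration.

**Remark 2.** Some restriction on the sharing is necessary in Theorem 3. For suitable fields, Boyle et al. [16] share one nonzero among four parties with perfect privacy against each party and keys of size $(tw)^{o(1)}$. Doing this for every nonzero and every four clients beats the storage bound when $n$ is fixed, $z=1$, $K\ge4$ and $p$ is polynomially small in $tw$. However, expanding those keys entry by entry takes at least dense time. We do not know the optimal work of nonlinear schemes when $K>2z$.

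## 4. Edge Computing without an Honest Majority

In this section, we show that the condition $K>2z$ cannot be removed. The setting in which [7] optimizes its trade-off has two reconstructing shares and $z=1$, so it falls in the opposite regime. The next theorem gives a trade-off throughout that regime. It allows the whole matrix to be encoded jointly and nonlinearly, and stored in any format.

**Theorem 4.** Suppose that $K\le2z$. Let the entries of $\mathbf A_0$ be i.i.d. and nonzero with probability $p_0\ge1/(tw)$, and let the other blocks be zero. Consider any scheme with linear decoding whose error probability, averaged over $\mathbf A_0$, is at most $\delta\le1/4$. Suppose that every set $Z$ of at most $z$ clients other than $W_0$ stores at most $\sigma tw$ bits and satisfies
$$I(\mathbf A_0;Y_Z\mid\text{seed})\le\varepsilon\,p_0tw.$$
Then the leakage $\varepsilon$ per nonzero satisfies
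$$\varepsilon\ \ge\ \Big(\tfrac12-\sqrt\delta\Big)\log\frac1{\sigma+p_0+\delta}\;-\;1 .$$

*Proof.* We may assume $\sigma+p_0+\delta<1$. Choose $K$ responders other than $W_0$ and split them into sets $Z,Z'$ of size at most $z$. List the entries of $\mathbf A_0$ as $\alpha=(\alpha_1,\dots,\alpha_{tw})$. By (1), there are vectors $X$ and $X'$ such that $\alpha=X-X'$ unless the setup fails. Given the seed, $X$ is a function of $Y_Z$ and $X'$ is a function of $Y_{Z'}$.

Let $\phi_j(X_{<j})$ be a most likely value of $X_j$ given the seed and $X_{<j}$. Extend $\phi_j$ arbitrarily to arguments of probability zero. For an independent uniform index $J$, define the events
$$C=\{\alpha_J\ne0\},\qquad G=\{X_J\ne\phi_J(X_{<J})\},\qquad G'=\{X'_J\ne\phi_J(X'_{<J}+\alpha_{<J})\}.$$

The entropy of a distribution is at least one minus its largest probability. The chain rule therefore gives
$$\Pr[G]\le H(X\mid\text{seed})/(tw)\le\sigma.$$
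When the setup succeeds, the predictions in $G$ and $G'$ coincide. In that case $G'$ implies $G\cup C$, and $C$ implies $G\cup G'$. The first implication gives $\Pr[G']\le\sigma+p_0+\delta$.

The number of nonzeros of $\alpha$ has mean $p_0tw$ and variance at most $p_0tw$. By the Cauchy–Schwarz inequality,
$$\Pr[\text{failure}\mid C]\le\delta+\sqrt{\delta/(p_0tw)}\le2\sqrt\delta.$$
The second implication now gives
$$\Pr[G\mid C]+\Pr[G'\mid C]\ge1-2\sqrt\delta.\tag{4}$$

Since the entries of $\alpha$ are i.i.d. and independent of the seed,
$$\varepsilon p_0\ \ge\ \frac{I(\alpha;X\mid\text{seed})}{tw}\ =\ I(\alpha_J;\,X,\alpha_{<J},J,\text{seed})\ \ge\ I(\mathbf 1_C;\mathbf 1_G).$$
The last quantity is at least $p_0$ times the binary divergence of $\Pr[G\mid C]$ from $\Pr[G]$. The binary divergence of $a$ from $b$ is at least $a\log(1/b)-1$. Hence
$$\varepsilon\ge\Pr[G\mid C]\,\log\frac1{\sigma+p_0+\delta}-1 .$$
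The same inequality holds for $G'$, because $G'$ is determined by $X'$, $\alpha_{<J}$, $J$ and the seed. Averaging the two inequalities and using (4) completes the proof. ∎

**Corollary 2.** Let $K\le2z$ and $N\ge32$. In every $z$-private scheme of Sec. 2 with error at most $1/200$, some set of at most $z$ clients stores at least $(1/6-p/2)\,tw$ bits.

*Proof.* Take $p_0=p/2$, and let $W_0$ replace its block by zero if it has more than $N$ nonzeros. By the Chernoff bound, this happens with probability at most $e^{-N/6}<1/200$. Theorem 4 applies with $\varepsilon=0$ and $\delta=1/100$. It gives $\sigma\ge2^{-5/2}-1/100-p/2\ge1/6-p/2$. ∎

**Example 1.** Consider the system of [3] with $n=30$ and $s=2$, and let $N\ge\Gamma$. For $z\ge14$ and small $p$, perfect privacy forces order $N/p$ bits of storage. For $z=13$, the cost drops to $O(Np^{-1/2})$ symbols. It is $O(Np^{-1/3})$ for $z=9$ and $O(Np^{-1/9})$ for $z=3$.

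## 5. Numerical Evaluation

This section reports operation counts, not timing experiments. We take $n=30$, $k_A=28$, $s=2$ and $z=2$. Each block has $t=w=10^6$, and its entries are independently nonzero with probability $10^{-6}$.

For such random patterns, Lemma 1 can be used directly, with smaller constants than in Theorem 1. For $D=2$, take $a_1=b_1=10^3$. For $D=3$, take $(a_1,a_2)=(10^4,10^2)$ and $(b_1,b_2)=(10^2,10^4)$. The butterflies have sizes $2\cdot10^9$ and $3\cdot10^8$.

Each inner level has $10^6$ cells, and each cell contains one nonzero on average. The probability that some cell of some block contains at least 14 nonzeros is at most $28\cdot2\cdot10^6/14!<10^{-3}$. Otherwise, the nonzeros of a block split into 13 classes with at most one nonzero per cell. For $D=3$, this follows from König's edge-coloring theorem, with the cells of the two levels as vertices and the nonzeros as edges. So 13 butterflies per block suffice.

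**Table 1.** Per-client cost of one iteration.

| Method | Privacy against two clients | Multiplications | Upload (symbols) |
|---|---|---|---|
| Cyclic code [3] | Blocks are exposed | $\approx3\cdot10^6$ | $10^6$ |
| Dense Lagrange code [8] | Perfect | $\approx1.08\cdot10^{12}$ | $\approx1.08\cdot10^6$ |
| Proposed, $D=2$, $k=12$ | Perfect | $7.8\cdot10^{10}$ | $3\cdot10^6$ |
| Proposed, $D=3$, $k=8$ | Perfect | $1.56\cdot10^{10}$ | $4\cdot10^6$ |

**Computation and Storage.** With $D=3$, the proposed scheme uses about 69 times fewer multiplications and stored symbols than dense masking. It remains much more expensive than the non-private scheme. The gain grows as the density falls, and we do not claim a gain at the densities of 1–5% tested in [3].

**Communication.** Per-client setup traffic is a small multiple of the storage. Without the optional pads, iterations require no D2D messages. The price is an upload $g$ times that of [3], and a setup in which all clients take part over private links.

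**Privacy.** In [3], an active client must trust the neighbors that receive its block. In Alg. 1, every coalition of at most $z$ honest-but-curious clients receives only uniform symbols during the setup. With the pads of Proposition 1, adding the server to the coalition reveals nothing beyond the decoded vectors.
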